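# Bits Versus Forward Passes per Sample in Smooth Zeroth-Order Model Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) model parallelism trains a split network with forward passes alone, and has been proposed as a way to save communication. We determine its worst-case communication cost up to one logarithmic factor. The first node has $d$ parameters, outputs $m\le d$ activations, and may run $P$ forward passes on each sample. The second node holds a frozen head. Both halves are Lipschitz and smooth on every sample, with these constants and the initial gap normalized to one.

Let $\epsilon$ be small, $m\gtrsim\log(d/\epsilon)$, and $d_\epsilon=\min\{d,m/\epsilon^2\}$. Consider any interactive protocol that finds an $\epsilon$-stationary point with at most $e^{cm}$ passes in total, where $c$ is a universal constant. We prove that its forward and backward bit counts satisfy
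$$B_\to+\min\{P,d_\epsilon\}\,B_\leftarrow=\Omega(m\,d_\epsilon\,\epsilon^{-3}).$$
For every $P\ge4$ we give a matching protocol, so the optimal total is $\tilde\Theta\big(m\epsilon^{-3}(1+d_\epsilon/P)\big)$ bits. With a constant number of passes per sample, giving up backpropagation therefore multiplies worst-case communication by about $d_\epsilon$, whichever compressor is used.

## 1 Introduction

Model parallelism (MP) places consecutive parts of a network on different nodes. First-order MP has two costs. (1) **Communication:** activations cross the split in one direction and their gradients return in the other. (2) **Memory:** each node stores intermediate states for backpropagation. ZO fine-tuning avoids the second cost (Malladi et al., 2023).

The paper *Efficient Fine-Tuning of Large Language Models with Zeroth-Order Model Parallelism* proposes `SparQ` to reduce both. It runs a few perturbed forward passes per sample, compresses the activations, and returns only scalars. Its stated rate for the squared gradient norm is $O(\sqrt{d/T})$. With lossless dense activations of width $m$, this amounts to $O(md\epsilon^{-4})$ transmitted numbers to reach gradient norm $\epsilon$. With a compressor of relative error $\kappa$, the last display of its proof also retains a term of order $\kappa^2$ that does not decay. This leaves a basic question:

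> *Q: How few bits can a ZO MP method exchange, if it may use any compressor, any optimizer and any form of feedback?*

We answer it for the normalized smooth class of Sec. 4. Throughout this introduction $\epsilon$ is small, $d\ge m\gtrsim\log(d/\epsilon)$, and the total number of passes is at most $e^{cm}$. Our contributions are as follows:

- **Lower Bound.** With $P$ passes per sample, $B_\to+\min\{P,d_\epsilon\}B_\leftarrow=\Omega(md_\epsilon\epsilon^{-3})$. The protocol may use unlimited memory, computation and interaction.
- **Protocol Design.** For $P\ge4$, a total of $\tilde O(m\epsilon^{-3}(1+d_\epsilon/P))$ bits suffices. The polynomial dependence on $d$ thus stops at $d\asymp m/\epsilon^2$.
- **The Limit of `SparQ`'s Design.** Four passes per sample with scalar feedback achieve $\tilde O(md_\epsilon\epsilon^{-3})$ bits. For $d\le m/\epsilon^2$ and constant $P\ge4$, the benchmark $md\epsilon^{-4}$ can be improved by a factor $1/\epsilon$ and no more, up to logarithms.
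- **An Information Inequality.** Our main tool bounds the Fisher information of an interactive protocol when one party sees its data only through adaptive matrix–vector products. It weights the two directions of communication differently.

## 2 Formulations and Preliminaries

Vector norms are Euclidean, and matrix norms are operator norms unless marked $F$. Information is measured in nats. The letters $c,C$ denote positive universal constants, and tildes hide a factor $\log(d/\epsilon)$.

### 2.1 Model Parallelism Formulation

The objective is
$$f(x)=\mathbb E_{\xi\sim\mathcal D}\,h\big(S(x;\xi);\xi\big),\qquad x\in\mathbb R^d .$$
Node $\mathcal M_1$ runs the submodel $S(\cdot;\xi):\mathbb R^d\to\mathbb R^m$. Node $\mathcal M_2$ holds the head $h(\cdot;\xi):\mathbb R^m\to\mathbb R$, which contains the later layers and the loss. A frozen head is a special case of a trainable one, so our lower bound covers trainable heads too.

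### 2.2 Zeroth-Order Protocol Formulation

Samples $\xi_1,\dots,\xi_Q$ are drawn independently from $\mathcal D$. A **$(P,Q)$-protocol** works as follows.

- $\mathcal M_1$ learns about the instance through forward passes. It chooses $(x,n)$ and receives $S(x;\xi_n)$ exactly. It may run at most $P$ passes for each $n$ and $Q$ in total, adaptively and in any order.
- $\mathcal M_2$ knows all the functions $h(\cdot;\xi_n)$ from the start.
- The nodes share random coins and exchange bits. The coins and the transcript determine who speaks next and when communication ends. At most $B_\to$ bits go from $\mathcal M_1$ to $\mathcal M_2$, and at most $B_\leftarrow$ go back.
- $\mathcal M_1$ outputs $\hat x\in\mathbb R^d$. The protocol *succeeds* if $\|\nabla f(\hat x)\|\le\epsilon$.

We take protocols to be defined, and to obey their budgets, on all inputs. This can be enforced by stopping them.

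`SparQ` with $p$ forward-difference perturbations has $P=p+1$. The model also includes mini-batching, error feedback, and joint coding across samples.

### 2.3 Key Observations

Write $J$ for the Jacobian of $S$ and $b$ for the gradient of $h$ at the activation. Then $\nabla f=\mathbb E[J^\top b]$.

**(1) A Gradient Is a Correlation.** $\mathcal M_1$ can probe $J$, while $b$ comes from $\mathcal M_2$. Neither marginal distribution need reveal the direction of $\mathbb E[J^\top b]$.

**(2) Backward Messages Can Be Reused.** A forward message $Ju$ serves one direction $u$. A backward message $b$ serves every direction probed on that sample.

**(3) Only $m/\epsilon^2$ Directions Matter.** Suppose $\|J\|,\|b\|\le1$. Then $\Sigma=\mathbb E[J^\top J]$ has trace at most $m$, and $\langle\nabla f,u\rangle^2\le u^\top\Sigma u$. So $\nabla f$ is within $\epsilon$ of the span of the top $m/\epsilon^2$ eigenvectors of $\Sigma$. Node $\mathcal M_1$ can find them without communicating.

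## 3 Protocol Design

We combine observations (2) and (3) with the SPIDER recursion of Fang et al. (2018). Let $\delta\asymp\epsilon$ be a small multiple of $\epsilon$ with $1/\delta$ an integer. Set $\mu=\delta^3/d$, $r_0=\min\{d,2m/\delta^2\}$ and $x_0=0$. The protocol runs iterations $t=0,\dots,\delta^{-2}-1$. Iteration $t$ is a *restart* if $1/\delta$ divides $t$.

For a sample $\xi$, let $J_t$ and $b_t$ be the values of $J$ and $b$ at $x_t$. At a restart, put $A=J_t$, $\bar b=b_t$ and $n_t=\delta^{-2}$. Otherwise put
$$A=\begin{bmatrix}(J_t-J_{t-1})/\delta\\ J_{t-1}\end{bmatrix},\qquad \bar b=\begin{bmatrix}b_t\\ (b_t-b_{t-1})/\delta\end{bmatrix},\qquad n_t=\delta^{-1}.$$
The target $\Delta_t=\mathbb E[A^\top\bar b]$ is $\nabla f(x_t)$ at a restart and $(\nabla f(x_t)-\nabla f(x_{t-1}))/\delta$ otherwise. A product $Au$ is approximated by finite differences from passes at $x_t,\ x_t+\mu u,\ x_{t-1},\ x_{t-1}+\mu u$. At restarts, everything involving $x_{t-1}$ is omitted.

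- **Step 1 (choose a subspace).** If $r_0=d$, take the coordinate basis. Otherwise $\mathcal M_1$ estimates $\Sigma=\mathbb E[A^\top A]$ from
$$4\Sigma_{jl}=\mathbb E\|A(e_j+e_l)\|^2-\mathbb E\|A(e_j-e_l)\|^2,\qquad j\le l,$$
using $d^2\delta^{-4}$ fresh samples for each expectation. It takes the top $r_0$ eigenvectors of the estimate as the basis.

- **Step 2 (estimate the coordinates of $\Delta_t$).** Use either variant below, and call the resulting vector $\hat\Delta_t$.
  - *Vector feedback.* Divide the basis into as few groups as possible of size at most $\lfloor P/2\rfloor-1$. Each group uses $n_t$ fresh samples. For each sample, $\mathcal M_1$ sends the activations at $x_t,x_{t-1}$ and receives $b_t,b_{t-1}$. It averages $\langle Au,\bar b\rangle$ for every $u$ in the group.
  - *Scalar feedback.* Each basis vector $u$ uses $n_t$ fresh samples. For each sample, $\mathcal M_1$ sends all four activations. $\mathcal M_2$ approximates $\langle Au,\bar b\rangle$ from the four losses, averages over the samples, and returns one number.

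- **Step 3 (update).** Set $g_t=\hat\Delta_t$ at a restart and $g_t=g_{t-1}+\delta\hat\Delta_t$ otherwise. Set $x_{t+1}=x_t-\delta g_t/\|g_t\|$, with no move if $g_t=0$.

Every transmitted vector or scalar is rounded to Euclidean error $\mu^2$. The output is $x_t$ for a uniformly random iteration $t$.

## 4 Theoretical Analysis

An instance $(S,h,\mathcal D)$ is *admissible* if it meets the following two assumptions.

**Assumption 1 (Lipschitz and Smooth Submodels).** *For every $\xi$, the maps $S(\cdot;\xi)$ and $h(\cdot;\xi)$ are $1$-Lipschitz and have $1$-Lipschitz derivatives.*

**Assumption 2 (Initialization).** *$\|S(0;\xi)\|\le1$ for every $\xi$, and $f(0)-\inf f\le1$.*

The lower bound rests on the next lemma. All proofs are in the Appendix.

**Lemma 1 (Information Carried by Forward and Backward Bits).** *Let $X_1,\dots,X_Q\in\mathbb R^{k\times r'}$ and $\zeta\in\mathbb R^{Qk}$ have independent standard Gaussian entries, and let $X$ stack the blocks $X_n$. Consider a deterministic protocol with a bounded-length transcript $\Pi$ in which:*

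- *$\mathcal M_2$ holds $\zeta$ and a further input independent of $(X,\zeta)$;*
- *$\mathcal M_1$ adaptively obtains at most $P$ products $X_nu$ for each $n$;*
- *for each input of $\mathcal M_2$, at most $2^L$ transcripts are possible.*

*If $\mathcal V$ consists of $\Pi$ and the products obtained, then*
$$\mathbb E\,\big\|\mathbb E[X^\top\zeta\mid\mathcal V]\big\|^2\le4L+12\min\{P,r'\}\,I(\zeta;\Pi).$$

**Remark 1.** The left side is the trace of the Fisher information, at zero, about a linear dependence of $\zeta$ on $X$. The weight on backward information is at most $P$, even though the probed directions may vary across samples and depend on the conversation.

**Theorem 1 (Lower Bound).** *Let $\epsilon\le c$, $d\ge m\ge C\log(1/\epsilon)$, $P\ge1$ and $Q\le e^{cm}$. If a $(P,Q)$-protocol succeeds with probability at least $1/2$ on every admissible instance, then*
$$B_\to+\min\{P,d_\epsilon\}\,B_\leftarrow\ge c\,m\,d_\epsilon\,\epsilon^{-3},\qquad d_\epsilon=\min\{d,m/\epsilon^2\}.\tag{1}$$
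*If each pass also returns the Jacobian, (1) holds with $P$ replaced by $\infty$.*

**Theorem 2 (Upper Bound).** *Let $\epsilon\le1/2$, $d\ge m$ and $P\ge4$. On every admissible instance, both variants in Sec. 3 succeed with probability at least $2/3$. Their costs are:*

*(a) with vector feedback, $B_\to+B_\leftarrow=\tilde O\big(m\epsilon^{-3}(1+d_\epsilon/P)\big)$;*

*(b) with scalar feedback, $B_\to=\tilde O(md_\epsilon\epsilon^{-3})$ and $B_\leftarrow=\tilde O(d_\epsilon\epsilon^{-2})$, using at most four evaluations per sample on each node.*

*Both have $Q=O(d^4\epsilon^{-6})$, and $Q=O(d\epsilon^{-3})$ if $d\le m/\epsilon^2$.*

Together the theorems give the following.

**Corollary 1 (Optimal Communication).** *Let $\epsilon\le c$, $d\ge m\ge C\log(d/\epsilon)$ and $P\ge4$. Among protocols with $Q\le e^{cm}$ that succeed with probability $2/3$ on every admissible instance, the least value of $B_\to+B_\leftarrow$ is*
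$$\tilde\Theta\left(\frac m{\epsilon^3}\left(1+\frac{\min\{d,m/\epsilon^2\}}P\right)\right).$$

**Remark 2.** With backpropagation, variant (a) needs only one group and costs $\tilde O(m\epsilon^{-3})$ bits. A forward-only node needs $\tilde\Omega(d_\epsilon)$ passes per sample to match this. For constant $P$, a method that exchanges $\ell$ bits per iteration needs $\Omega(md_\epsilon/(\ell\epsilon^3))$ iterations. Moreover, if $B_\leftarrow\le B_\to/P$, then (1) forces $B_\to=\Omega(md_\epsilon\epsilon^{-3})$. Extra passes save bits only when enough bits travel backward.

In `SparQ`'s formulation the sample enters only the first node, and activations are bounded. The lower bound extends to that setting as follows.

**Proposition 1 (Fixed Head and Bounded Activations).** *For success probability $2/3$, Theorem 1 remains true, with other constants, when $\mathcal D$ is uniform on a finite set and $h$ does not depend on $\xi$. One may further require $\sup_{x,\xi}\|S(x;\xi)\|\le1$, provided success also requires $f(\hat x)\le f(0)$.*

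**Remark 3.** These are worst-case results for black-box forward passes, and they do not contradict savings measured on particular language models. They do show that small activations need not be dispensable. In the hard instance, the block that carries the next descent direction has typical norm $O(\sqrt{m/d_\epsilon})$ relative to the whole activation.

## 5 Related Work

**Model Parallelism.** AQ-SGD (Wang et al., 2022) compresses changes in activations, and `SparQ` combines compression with ZO updates. Lnu et al. (2026), Chen et al. (2026) and Qin & Huang (2026) pair a first-order head with a forward-only first node. Our vector-feedback variant uses that idea. Step 1 is an active-subspace computation (Constantine et al., 2014). We know of no earlier lower bound relating bits across a split to passes per sample.

**Lower Bounds for Stationarity.** Hidden valleys go back to Vavasis (1993), and chains of hidden directions are central to Carmon et al. (2020) and Arjevani et al. (2023). Zhang et al. (2026) and Xia & Yuan (2026) show that dimension and accuracy costs multiply for ZO *queries*. The latter use a well whose center moves along hidden directions, with a stagewise simulation, and our construction has the same outline. Query bounds do not imply (1): a pass here returns $m$ exact numbers, costs no bits, and may be one of exponentially many.

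**Distributed Correlation Estimation.** Hadar et al. (2019) determine the interactive cost of estimating a scalar correlation. Rahmani et al. (2025) treat cross-covariances and show that interaction helps when the dimensions are unbalanced. Chen & Zhang (2026) use Gaussian maximum entropy, conditional on the transcript, for inner-product estimation. Auddy et al. (2026) use spherical priors for private vertical regression. Our proof also uses these last two devices. In all these works each party sees its data in full. Lemma 1 handles adaptive partial access, which produces the dependence on $P$.

## 6 Conclusion

For normalized smooth two-node training, in the range of Corollary 1, the optimal communication is $\tilde\Theta(m\epsilon^{-3}(1+d_\epsilon/P))$ bits. Compression alone cannot bring a few-pass ZO method down to the worst-case cost of backpropagation. Many passes per sample combined with vector feedback can.

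We do not claim matching upper bounds for $P\le3$. We also do not optimize memory: Step 1 stores a $d\times d$ matrix when it is needed.

# Appendix

## A The Hard Instance

For a small universal $c_1$ fixed in A.2, set
$$k=\lfloor(m-1)/2\rfloor,\quad K=\lfloor c_1/\epsilon\rfloor,\quad r=\min\{d-1,kK^2\},\quad\rho=\frac1K\sqrt{\frac rk}.$$
Then $k\le r\le d_\epsilon$, $r\asymp d_\epsilon$ and $\rho\le1$. The constants in Theorem 1 are chosen so that $k$ and $K$ are large and
$$(Q+1)^2K^3\le e^{k/32}.\tag{2}$$
We write $x=(s,z)\in\mathbb R\times\mathbb R^r$, ignore the other parameters, and pad activations with zeros. Standard facts are collected in Lemma 4 below.

### A.1 A Valley with Hidden Turns

Let $v_1,\dots,v_K\in\mathbb R^r$ be unit vectors. Put $p_0=0$ and $p_i=v_1+\dots+v_i$. We say that $x$ **hits** $i$ if
$$\langle z-p_{i-1},v_i\rangle>\tfrac12\|z-p_{i-1}\|.$$
If $\|u-v_i\|<1/2$, then $\langle u,v_i\rangle>(\|u\|^2+3/4)/2\ge\|u\|/2$. Hence
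$$\|(z-p_{i-1})/a-v_i\|<\tfrac12\ \text{ for some }a>0\quad\Longrightarrow\quad x\text{ hits }i.\tag{3}$$

Fix four smooth functions whose first two derivatives are bounded by universal constants:

- $\chi$ is radial and nonincreasing, equal to $1$ for $\|w\|\le1/4$ and $0$ for $\|w\|\ge1/2$.
- $V$ is radial and nondecreasing, equal to $\|w\|^2$ for $\|w\|\le1$ and $2$ for $\|w\|\ge2$.
- $\omega$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\lambda$ is nondecreasing, equal to $0$ on $(-\infty,1/2]$, $1/8$ on $[1,2]$, and $1$ on $[5/2,\infty)$.

We define a cutoff $U(s,z)\in[0,1]$ and a center line $q(s)$. *Period $i$*, for $1\le i\le K$, is the slab where $t=s-3i\in[0,3]$. There, with $w=z-p_{i-1}$,
$$U=\underbrace{(1-\omega(t))\,\chi(w)}_{\text{wide term}}+\underbrace{\omega(t)\,\chi\big(w/\lambda(t)-v_i\big)}_{\text{narrow term}},\qquad q=p_{i-1}+\lambda(t)v_i .$$
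The narrow term is read as zero for $t\le1$.

For $s\le3$, put $U=1-\omega(s)+\omega(s)\chi(z)$ and $q=0$. *Period $K+1$* is the region $s\ge3K+3$. It has $q=p_K$ and only the wide term $U=(1-\omega(s-3K-3))\chi(z-p_K)$.

Adjacent formulas agree near each junction, so $U$ and $q$ are smooth. For a small universal $\alpha\in(0,1)$ and $\beta=\alpha/128$, let
$$\Gamma=2s-\alpha V(z-q(s)),\qquad G=s-U\Gamma,\qquad\Phi=G+\beta\sqrt{1+\|z\|^2}.$$

**Lemma 2 (Geometry).** *The quantities $\|\nabla\Phi\|$, $\|\nabla^2\Phi\|$ and $\Phi(0)-\inf\Phi$ are $O(K)$. If $x$ does not hit $K$, then $\|\nabla\Phi(x)\|\ge\beta/5$.*

*Proof.* The first two derivatives of $U$ and $\Gamma$ are bounded. For the narrow term, this uses $\lambda\ge1/8$ and $\|w\|\le3/2$ on its support. We have $U=1$ for $s\le1$ and $U=0$ for $s\ge3K+5$, and $|\Gamma|=O(K)$ in between. This gives the derivative bounds. Also $\Phi(0)=\beta$ and $\Phi\ge s(1-2U)\ge-(3K+5)$.

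For the last claim, note that $\Gamma\ge0$ for $s\ge1$, and that $\nabla U=0$ wherever $U\in\{0,1\}$.

First let $x$ lie in period $i\le K$. If $U=0$, then $\partial_sG=1$. Otherwise $\|z-q\|\le5/8$, and there are three cases.

*Case 1: $\|z-q\|<1/32$.* If the wide term has nonzero weight, then $\lambda\le1/8$, so $\|w\|<1/4$. If the narrow term has nonzero weight, then $\|w/\lambda-v_i\|=\|z-q\|/\lambda<1/4$. Thus $U=1$ and $\partial_sG=-1+O(\alpha)$.

*Case 2: $\|z-q\|\ge1/32$ and $U\ge1/4$.* Let $e=(0,z-q)/\|z-q\|$. The narrow term is radial about $q$, so it does not increase along $e$. Where the wide term has nonzero $z$-gradient, $\|w\|\ge1/4>\lambda$. There $\langle w,z-q\rangle>0$, so that term does not increase either. Therefore
$$\partial_eG=-\Gamma\,\partial_eU+2\alpha U\|z-q\|\ge\alpha/64 .$$

*Case 3: $0<U<1/4$.* Take $e=(1,0)$ for $t\le2$ and $e=(1,\lambda'w/\lambda)$ for $t>2$. Then $\|e\|=O(1)$, and $\partial_eU=0$ for $t\notin[1,2]$. For $t\in[1,2]$,
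$$\partial_eU=\omega'(t)\big(\chi(8w-v_i)-\chi(w)\big)\le0,$$
because $\chi(8w-v_i)>0$ forces $\|w\|<3/16$. Hence $\partial_eG\ge1-U(2+O(\alpha))\ge1/2-O(\alpha)$.

For small $\alpha$, every case gives $\|\nabla G\|\ge\alpha/64$, and so $\|\nabla\Phi\|\ge\beta$.

Next let $s\le3$. If $\|z\|\le1/4$, then $U=1$ and $\partial_s\Phi=-1$. Otherwise $G$ is radially nondecreasing in $z$, and the last term of $\Phi$ has radial derivative at least $\beta/5$.

Finally, a point of period $K+1$ that does not hit $K$ has $U=0$ by (3). There $\partial_s\Phi=1$. ∎

We now separate out the part of $\Phi$ that reveals $v_i$ before $i$ is hit. With $t=s-3i$ and $w=z-p_{i-1}$, define on the whole space
$$\phi_i(x)=\lambda(t)(1-\omega(t))\chi(w)\,w,\qquad\Phi_0=\Phi+2\alpha\sum_{i=1}^K\langle v_i,\phi_i\rangle .$$
The maps $\phi_i$ have disjoint supports, norm at most $1/16$, and bounded first and second derivatives. Each $\phi_i$ depends only on $v_1,\dots,v_{i-1}$.

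Expanding $\|w-\lambda v_i\|^2$ shows that the wide term of period $i\le K$, together with $2\alpha\langle v_i,\phi_i\rangle$, contributes to $\Phi_0$ exactly
$$-(1-\omega)\chi(w)\big(2s-\alpha\|w\|^2-\alpha\lambda^2\big).\tag{4}$$
This expression does not involve $v_i$.

### A.2 Splitting the Valley Between the Nodes

In the *Gaussian model*, a sample is $\xi=(Z_i,y_i)_{i\le K}$ with
$$y_i=\rho Z_iv_i+\zeta_i .$$
All entries of $Z_i\in\mathbb R^{k\times r}$ and $\zeta_i\in\mathbb R^k$ are independent standard Gaussians.

Let $\mathcal D_v$ be this law conditioned on $\|Z_i\|\le3\sqrt r$ and $\|y_i\|\le3\sqrt k$ for all $i$. By Lemma 4(a), the condition for a given $i$ fails with probability at most $2e^{-k/2}$.

By rotation invariance, $\mathbb E_{\mathcal D_v}[Z_i^\top y_i]=\theta\rho k\,v_i$ for a number $\theta$ that does not depend on $v$. Before conditioning, $\langle Z_iv_i,y_i\rangle$ has mean $\rho k\ge k/K$ and second moment $O(k^2)$. By Cauchy–Schwarz, conditioning moves the mean by $O(ke^{-k/4})$. So $\theta\in[1/2,2]$ by (2).

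Fix unit vectors $\sigma_1,\dots,\sigma_K\in\mathbb R^k$ at pairwise distance at least $1$, called *addresses*. They exist because, by Lemma 4(b), a maximal such set has at least $e^{k/8}$ elements. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[0,2]$ and is supported in $(-1/2,5/2)$. Define
$$S(x;\xi)=\Big(\frac{\Phi_0(x)}K,\ \ \sum_i\psi(s-3i)\sigma_i,\ \ \frac1{\sqrt r}\sum_iZ_i\phi_i(x)\Big),$$
$$h(a_0,a_1,a_2;\xi)=a_0-\frac{2\alpha}{\theta\sqrt k}\,\chi(a_2)\sum_i\chi(a_1-\sigma_i)\langle y_i,a_2\rangle .$$
The head depends on the hidden vectors only through the *labels* $y_i$.

Under $\mathcal D_v$, the third block of $S$ has norm at most $3/16$. The second block equals $\sigma_i$ wherever $\phi_i\ne0$. Thus
$$h(S(x;\xi);\xi)=\frac{\Phi_0(x)}K-\frac{2\alpha}{\theta\sqrt{kr}}\sum_i\langle Z_i^\top y_i,\phi_i(x)\rangle .\tag{5}$$
Since $\rho k/\sqrt{kr}=1/K$, the expectation of (5) is $\Phi(x)/K$.

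In each sum at most one term is active at any point. With Lemma 2, this bounds every constant in Assumptions 1 and 2 by a universal $C_0\ge1$. Replacing $S$ by $S/C_0$ and $h(a)$ by $h(C_0a)/C_0^3$ gives an admissible instance with $f=\Phi/(C_0^3K)$. Taking $c_1=\beta/(20C_0^3)$, we obtain
$$\|\nabla f(x)\|\ge4\epsilon\quad\text{unless }x\text{ hits }K.\tag{6}$$

For $i\le K$, let $S^{(i)}$ be obtained from $S$ by deleting three sets of terms:

- the contributions to $\Phi_0$ of the narrow terms of periods $j\ge i$;
- the contributions to $\Phi_0$ of the wide terms of periods $j>i$, in the form (4) when $j\le K$;
- the products $Z_j\phi_j$ for $j>i$.

Put $S^{(K+1)}=S$.

**Lemma 3 (Locality).** *For $i\le K$, the map $S^{(i)}$ depends only on $(v_j,Z_j)_{j<i}$ and the single product $Z_i\phi_i(x)$. If $x$ hits no index $j\ge i$, then the deleted terms and their derivatives vanish at $x$.*

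*Proof.* The first claim follows from (4). By (3), a nonzero narrow term in period $j$ implies a hit of $j$. Likewise, $\chi(z-p_{j-1})\ne0$ implies a hit of $j-1$. So each deleted term has a smooth nonnegative factor that vanishes at $x$, and the gradient of that factor vanishes too. ∎

## B Proof

### B.1 Lemmas

**Lemma 4 (Standard Facts).** *Let $\gamma$ denote standard Gaussian measure.*

*(a) (Davidson & Szarek, 2001.) A standard Gaussian $k\times r$ matrix has norm above $\sqrt k+\sqrt r+t$ with probability at most $e^{-t^2/2}$. A standard Gaussian vector in $\mathbb R^k$ has norm above $\sqrt k+t$ with probability at most $e^{-t^2/2}$.*

*(b) (Ball, 1997.) For $v$ uniform on $\mathbb S^{r-1}$ and a fixed unit vector $u$, $\Pr(\langle u,v\rangle>1/2)\le e^{-r/8}$.*

*(c) (Mueller & Weissler, 1982.) A density $p$ relative to the uniform law on $\mathbb S^{r-1}$ satisfies $\int p\log p\le\frac1{2(r-1)}\int p\,\|\nabla\log p\|^2$.*

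*(d) (Talagrand, 1996.) The quadratic Wasserstein distance satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.*

*(e) (Gaussian maximum entropy.) If $\nu$ has mean $a$ and covariance eigenvalues $\tau_j$, then $2\,\mathrm{KL}(\nu\|\gamma)\ge\|a\|^2+\sum_j\varphi(\tau_j)$, where $\varphi(\tau)=\tau-1-\log\tau$.*

*(f) (Fano.) If an event has probability at most $p<1$ under the product of the laws of $v$ and $O$, then its probability under their joint law is at most $(I(v;O)+\log2)/\log(1/p)$.*

*Proof of Lemma 1.*

**Reduction to independent inputs.** We may assume $P\le r'$. Orthogonalize the requests within each block, and add requests at the end, so that each block receives exactly $P$ orthonormal requests. This only enlarges $\mathcal V$.

Let request $t$ be $(n_t,u_t)$, with answer $g_t=X_{n_t}u_t$. Given the earlier answers and the input of $\mathcal M_2$, the unprobed part of $X$ is still standard Gaussian. Hence $g=(g_t)_{t\le PQ}$ is standard Gaussian and independent of that input. The conditional mean of $X$ given both is
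$$M=\sum_t\iota_{n_t}g_tu_t^\top,$$
where $\iota_n$ embeds $\mathbb R^k$ as block $n$.

We can now regard the protocol as an ordinary one in which $\mathcal M_1$ has input $g$. Each transcript corresponds to a product set of inputs, so $g$ and $\zeta$ are independent given $\Pi$. Also, given $\Pi$, the pair $(n_t,u_t)$ is a function of $g_{<t}$.

Put $\bar\zeta=\mathbb E[\zeta\mid\Pi]$ and $\Lambda=\mathrm{Cov}(\zeta\mid\Pi)$. Then $\mathbb E[X^\top\zeta\mid g,\Pi]=M^\top\bar\zeta$, and it remains to bound $\mathbb E\|M^\top\bar\zeta\|^2$.

**An identity.** Given the input of $\mathcal M_2$, the sum $M^\top\zeta=\sum_tu_t\langle\iota_{n_t}g_t,\zeta\rangle$ is a martingale with second moment $P\|\zeta\|^2$. So $\mathbb E\|M^\top\zeta\|^2=PQk=\mathbb E\|M\|_F^2$. Conditional independence also gives
$$\mathbb E\|M^\top\zeta\|^2=\mathbb E\|M^\top\bar\zeta\|^2+\mathbb E\langle\Lambda,MM^\top\rangle .$$
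Therefore
$$\mathbb E\|M^\top\bar\zeta\|^2=\mathbb E\langle I-\Lambda,MM^\top\rangle\le\mathbb E\langle H,MM^\top\rangle,\tag{7}$$
where $H$ is $I-\Lambda$ with all eigenvalues below $-1$ raised to $-1$. The matrix $H$ is a function of $\Pi$, and $\|H\|\le1$.

**Backward information controls $H$.** Let $\mathcal I=I(\zeta;\Pi)$, and let $\tau_j$ be the eigenvalues of $\Lambda$. By Lemma 4(e),
$$\mathbb E\|\bar\zeta\|^2+\mathbb E\sum_j\varphi(\tau_j)\le2\mathcal I .$$
Integrating $\varphi'(\tau)=1-1/\tau$ gives $\min\{(\tau-1)^2,1\}\le4\varphi(\tau)$ and $(\tau-2)_+\le2\varphi(\tau)$. Moreover $\operatorname{tr}H=\operatorname{tr}(I-\Lambda)+\sum_j(\tau_j-2)_+$ and $\mathbb E\operatorname{tr}(I-\Lambda)=\mathbb E\|\bar\zeta\|^2$. Thus
$$\mathbb E\|H\|_F^2\le8\mathcal I,\qquad\mathbb E\operatorname{tr}H\le4\mathcal I.\tag{8}$$

**Forward information controls $M$.** Fix a transcript, and let $\nu$ be the conditional law of $g$. We use the sequential coupling of Marton (1996) and Talagrand (1996). At step $t$, optimally couple $g_t\sim\nu(\cdot\mid g_{<t})$ with a standard Gaussian $g'_t$. Then $g'_t$ is independent of $(g_{<t},g'_{<t})$. By Lemma 4(d) and the chain rule,
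$$\sum_t\mathbb E\|g_t-g_t'\|^2\le2\,\mathrm{KL}(\nu\|\gamma).$$

Let $M'=\sum_t\iota_{n_t}g'_tu_t^\top$, with the same $(n_t,u_t)$ as in $M$. These pairs are determined by $g_{<t}$, so the cross terms in $M'M'^\top$ have mean zero. Hence
$$\mathbb E[M'M'^\top]=\mathbb E\sum_t\iota_{n_t}\iota_{n_t}^\top=P\cdot I .$$
By orthonormality, $\|M-M'\|_F^2=\sum_t\|g_t-g'_t\|^2$. Expanding around $M'$ and using $\|H\|\le1$,
$$\langle H,MM^\top\rangle\le\langle H,M'M'^\top\rangle+\|HM'\|_F^2+2\|M-M'\|_F^2 .$$
The right side has expectation at most $P\operatorname{tr}H+P\|H\|_F^2+4\,\mathrm{KL}(\nu\|\gamma)$.

Averaging over transcripts and using (7) and (8) gives the bound $12P\mathcal I+4I(g;\Pi)$. Since $g$ is independent of the input of $\mathcal M_2$, the information $I(g;\Pi)$ is at most the entropy of $\Pi$ given that input. This is at most $L\log2$. ∎

### B.2 Proof of Theorem 1

Draw $v_1,\dots,v_K$ independently and uniformly from the sphere. Treat all coins as shared, and treat the output as a final, unanswered query. By (6), the output hits $K$ with probability at least $1/2$. This is the only consequence of success that we use.

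We pass to the Gaussian model, which changes probabilities by at most $2QKe^{-k/2}$. From now on, $Z_i,y_i,\zeta_i$ denote the stacks over all $Q$ samples.

**Step 1: the directions are found in order.** The *staged run* keeps a counter that starts at $1$. When the counter is $i\le K$ and a query hits $i$, it increases to $i+1$. Each query is answered by $S^{(j)}$, where $j$ is the counter after this update. If Jacobians are returned, the same terms are deleted from them.

Call a query *early* if it hits an index larger than the counter before the update. By Lemma 3, the staged run equals the true run unless one of its queries is early.

Fix $j\ge2$, and consider the run in which the counter is frozen once it reaches $j-1$. This run is a function of the coins, $(v_l,Z_l)_{l<j}$ and all labels. These variables are jointly independent of $v_j$, because $y_j\sim N(0,(1+\rho^2)I)$ whatever $v_j$ is. By Lemma 4(b), one of its queries hits $j$ with probability at most $(Q+1)e^{-r/8}$.

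That run contains every query that the staged run makes while the counter is below $j$. So an early query occurs with probability at most $K(Q+1)e^{-r/8}$. If there is none and the output hits $K$, the counter reaches $K+1$. By (2), this has probability at least $2/5$.

*Stage $i$* is the time during which the counter equals $i$. Let $E_i$ be the event that stage $i$ is completed using at most $4B_\to/K$ forward bits and at most $4B_\leftarrow/K$ backward bits. If all stages are completed, at least half of these events occur. Thus
$$\frac1K\sum_{i=1}^K\Pr(E_i)\ge\frac15.\tag{9}$$

**Step 2: completing a stage requires information.** Define *run $i$* as the staged run with two changes. The counter is frozen once it reaches $i$. The run is stopped just before any bit that would exceed either budget for stage $i$.

Let $\Pi_i$ be the transcript of run $i$. Let $R$ consist of the coins and $(v_j,Z_j)_{j\ne i}$. Let $O_i$ consist of $R$, $\Pi_i$ and the answers received in run $i$.

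The queries of run $i$ are functions of $O_i$, and on $E_i$ one of them hits $i$. If $v_i$ were independent of $O_i$, this would have probability at most $(Q+1)e^{-r/8}\le e^{-r/16}$. By Lemma 4(f),
$$\Pr(E_i)\le\frac{16}r\big(I(v_i;O_i)+\log2\big).\tag{10}$$

**Step 3: information requires bits.** We bound mutual information by Fisher information through a log-Sobolev inequality, as in Aras et al. (2019).

Run $i$ never tests for a hit of $i$. So $O_i$ is a function of $\Xi=(R,Z_i,y_1,\dots,y_K)$. The posterior density $p(v\mid\Xi)$ of $v_i$ is proportional to $\exp(-\|y_i-\rho Z_iv\|^2/2)$. The spherical gradient of its logarithm at $v_i$ is
$$Y=\rho\,(I-v_iv_i^\top)Z_i^\top\zeta_i .$$
We have $p(v\mid O_i)=\mathbb E[p(v\mid\Xi)\mid O_i]$. Since $\mathbb E\|Y\|^2<\infty$, we may take weak derivatives under this expectation. This gives $\nabla\log p(v_i\mid O_i)=\mathbb E[Y\mid v_i,O_i]$. By Lemma 4(c),
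$$I(v_i;O_i)\le\frac1{2(r-1)}\,\mathbb E\big\|\mathbb E[Y\mid v_i,O_i]\big\|^2.\tag{11}$$
By Jensen's inequality, conditioning on more variables can only increase the right side.

Condition on $R'=(R,v_i,Z_iv_i)$. Let the columns of $\Theta$ be an orthonormal basis of $v_i^\perp$, and put $X=Z_i\Theta$. Then $Y=\rho\,\Theta X^\top\zeta_i$. Given $R'$, run $i$ meets the hypotheses of Lemma 1 with $r'=r-1$:

- $X,\zeta_1,\dots,\zeta_K$ are independent standard Gaussians. The labels are functions of $\zeta_i$ and the further input $(\zeta_j)_{j\ne i}$.
- By Lemma 3, each pass can be answered from at most one product $X_nu$. If Jacobians are returned, all passes on sample $n$ can be answered from the $r-1$ products that reveal $X_n$.
- Before stage $i$, no answer involves $X$. So the input of $\mathcal M_2$ determines the transcript up to that stage. Afterwards $\mathcal M_1$ sends at most $4B_\to/K$ bits, and we may take $L=4B_\to/K$.

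Let $P'=\min\{P,r\}$, or $P'=r$ if Jacobians are returned. Since $\rho^2/(2(r-1))\le1/(kK^2)$, Lemma 1 and (11) give
$$I(v_i;O_i)\le\frac1{kK^2}\Big(\frac{16B_\to}K+12P'\,I(\zeta_i;\Pi_i\mid R')\Big).\tag{12}$$

**Step 4: backward information adds across stages.** $\mathcal M_2$ could describe $\zeta_i$ before stage $i$ begins, so we must account for earlier bits too.

Let $W$ consist of the coins and all $(v_j,Z_j)$, and let $\Pi$ be the transcript of the staged run. The variable $R'$ is a function of $W$, and $\zeta_i$ is independent of $W$. Hence
$$I(\zeta_i;\Pi_i\mid R')\le I(\zeta_i;\Pi_i,W\mid R')=I(\zeta_i;\Pi_i\mid W).$$

Given $W$, every action of $\mathcal M_1$ is determined by the transcript so far. The part of $\Pi_i$ before stage $i$ is then a function of $\Pi$. Given that part, the rest takes at most $2^{4B_\leftarrow/K}$ values. So
$$I(\zeta_i;\Pi_i\mid W)\le I(\zeta_i;\Pi\mid W)+4B_\leftarrow/K .$$

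Given $W$, the $\zeta_i$ are independent and $\Pi$ takes at most $2^{B_\leftarrow}$ values. Therefore
$$\sum_iI(\zeta_i;\Pi\mid W)\le I(\zeta_1,\dots,\zeta_K;\Pi\mid W)\le B_\leftarrow .$$
The conditional informations in (12) thus sum to at most $5B_\leftarrow$.

Combining this with (9), (10) and (12),
$$\frac15\le\frac{16}r\left(\log2+\frac{16B_\to+60P'B_\leftarrow}{kK^3}\right).$$
Since $r$ is large, $B_\to+P'B_\leftarrow\ge c\,rkK^3$. Finally $k\asymp m$, $K\asymp1/\epsilon$, $r\asymp d_\epsilon$ and $r\le d_\epsilon$, which gives (1). ∎

### B.3 Proof of Theorem 2

By Assumption 1, $f$ has a $2$-Lipschitz gradient. Since $\|x_t-x_{t-1}\|\le\delta$, we also have $\|A\|\le\sqrt2$, $\|\bar b\|\le\sqrt2$ and $\|A\|_F^2\le2m$.

**Numerical error.** For $\|u\|\le2$, finite differences and rounding change $Au$ and $\langle Au,\bar b\rangle$ by $O(\mu/\delta)=O(\delta^2/d)$. Their total effect on $\hat\Delta_t$ is $O(\delta)$.

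**Projection error.** Suppose $r_0<d$. Each entry of the estimate $\hat\Sigma$ has root-mean-square error $O(\delta^2/d)$, so $\mathbb E\|\hat\Sigma-\Sigma\|=O(\delta^2)$. The $(r_0+1)$-st eigenvalue of $\Sigma$ is at most $2m/r_0=\delta^2$. For a unit vector $u$ orthogonal to the chosen basis, Cauchy–Schwarz and Weyl's inequality give
$$\langle\Delta_t,u\rangle^2\le2u^\top\Sigma u\le2\delta^2+4\|\hat\Sigma-\Sigma\|.$$
So the discarded part of $\Delta_t$ has expected norm $O(\delta)$.

**Sampling error.** Given the past and the basis, the sampling error is centered. Its second moment is at most $n_t^{-1}\sum_u\mathbb E\langle u,A^\top\bar b\rangle^2\le4/n_t$.

**Convergence.** The error $g_t-\nabla f(x_t)$ is the error at the last restart, plus $\delta$ times the sum of fewer than $1/\delta$ later errors. The numerical and projection errors contribute $O(\delta)$ in expected norm. The sampling errors are martingale differences, with total second moment at most $4\delta^2+\delta^{-1}\cdot\delta^2\cdot4\delta=8\delta^2$. Hence $\mathbb E\|g_t-\nabla f(x_t)\|=O(\delta)$.

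Smoothness gives
$$f(x_{t+1})\le f(x_t)-\delta\|\nabla f(x_t)\|+2\delta\|g_t-\nabla f(x_t)\|+\delta^2 .$$
Summing over the $\delta^{-2}$ iterations and using Assumption 2 yields $\mathbb E\|\nabla f(\hat x)\|=O(\delta)$. For small enough $\delta/\epsilon$, Markov's inequality gives success probability at least $2/3$.

**Cost.** All activations have norm $O(1/\delta)$, so each transmitted number takes $O(\log(d/\epsilon))$ bits. We have $\sum_tn_t\le2\delta^{-3}$ and $r_0=O(d_\epsilon)$.

Vector feedback uses $O(1+r_0/P)$ groups and sends $O(m)$ numbers per sample. A group of size $\ell$ needs at most $2+2\ell\le P$ passes per sample. This proves (a).

Scalar feedback sends $O(mr_0n_t)$ numbers forward and $r_0$ numbers backward in iteration $t$. This proves (b).

Step 2 uses $O(r_0\delta^{-3})$ passes in total. Step 1 uses $O(d^4\delta^{-6})$ passes, at most four per sample, and none when $r_0=d$. ∎

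### B.4 Proof of Proposition 1

**Fixed head.** Draw a data set of $N=\lceil e^{k/16}\rceil$ points from $\mathcal D_v$. By (2), $KN\le e^{k/8}$, so we can fix separated addresses $\sigma_{i,j}$ for $i\le K$ and $j\le N$. Data point $j$ uses $\sigma_{i,j}$ in place of $\sigma_i$. The head sums over all pairs $(i,j)$, using the $i$-th label of data point $j$ at address $\sigma_{i,j}$.

This head does not depend on the sample. Its bumps are still disjoint, so the instance is admissible for a suitable universal $C_0$.

The new objective is (5) with each $Z_i^\top y_i$ replaced by its empirical mean. These vectors have norm at most $9\sqrt{kr}$. By Chebyshev's inequality and a union bound over $i$, the gradient changes by at most $\epsilon$ everywhere, except with probability $O(K^3/N)$. Outside that event, (6) shows that a successful output hits $K$. Also, $Q$ uniform draws from the data set are distinct except with probability $Q^2/N$.

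Given $Q$ samples of the original problem, the nodes can simulate the new one, conditioned on distinct draws, without communicating:

- They assign random distinct indices to the samples using shared coins.
- $\mathcal M_1$ rewrites the address block, which is a known function of $x$ and the index.
- $\mathcal M_2$ generates the labels of the remaining data points, whose law does not depend on $v$.

By (2), the resulting protocol hits $K$ with probability at least $1/2$. The argument of B.2 applies.

**Bounded activations.** Before rescaling, only the coordinate $\Phi_0/K$ is unbounded. It is bounded below, and it differs from the objective by $O(1)$. Compose it with a smooth bounded nondecreasing function that has bounded derivatives and is the identity on $[-C_1,C_1]$, for a large universal $C_1$.

Wherever $\Phi_0/K\ge C_1$, the new objective exceeds its value at $0$. On the complementary open set it is unchanged. So, outside the same exceptional event, an $\epsilon$-stationary output with $f(\hat x)\le f(0)$ still hits $K$. Node $\mathcal M_1$ can apply the composition itself, and enlarging $C_0$ gives $\|S\|\le1$. ∎
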